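\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\score}{\mathit{score}}
\newcommand{\maj}{\mathit{maj}}
\newcommand{\len}{\mathit{len}}
\newcommand{\eps}{\varepsilon}

\title{Price Spread and the Complexity of Swap Bribery\\
in Bucklin and Fallback Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swap bribery in Bucklin and fallback voting is NP-complete, already for two
voters. We study how far this resistance extends, in terms of the number $m$
of candidates and the ratio $\delta$ of the largest to the smallest swap
price. Unweighted destructive swap bribery, and unweighted constructive swap
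bribery with two voters, can be approximated in polynomial time within
$O(\min\{\delta^{1/5+\eps},m^{1/4+\eps}\})$. Under the hypergraph Dense versus
Random conjecture, neither exponent can be lowered. The unweighted destructive
problem can be solved exactly in time $2^{O(\delta)}$ times a polynomial, and
under the Almost-Exponential Time Hypothesis $\delta$ cannot be replaced here
by $\delta^{1-\eps}$. For constructive bribery with three voters and for
weighted destructive bribery, even the ratio $O(\delta^{1-\eps})$ is
unattainable unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Computational social choice regards the hardness of influencing an election as
a form of protection. This protection is worth little if nearly optimal
attacks are easy to find. In \emph{swap bribery} (introduced by Elkind et
al.~\cite{EFS09}), a campaign manager pays voters to exchange adjacent
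candidates in their ballots, in order to make a designated candidate win (the
\emph{constructive} case) or to keep her from winning (the \emph{destructive}
case).

Faliszewski et al.~\cite{FRRS13} proved both cases NP-complete for Bucklin and
fallback voting, even with two unweighted voters. They did not consider
approximation or restrictions on the prices. The usual proof that swap bribery
is inapproximable uses zero prices to encode the possible winner
problem~\cite{EF10,DS12}, which is hard for simplified Bucklin
voting~\cite{XC11}, even with a fixed number of votes~\cite{BHN09}. Dorn and
Schlotter~\cite{DS12} studied positive prices for $k$-approval, and Shiryaev et
al.~\cite{SYE13} studied destructive swap bribery as a measure of robustness.
We know of no earlier nontrivial bounds on the approximability of the
destructive problem or of the two-voter problem for Bucklin or fallback voting.

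We determine the best possible exponents for these two problems, subject to a
conjecture of Chlamt\'a\v{c} et al.~\cite{CDM17}: $1/5$ in the spread of the
prices and $1/4$ in the number of candidates. We also show that the unweighted
destructive problem is in P as long as the spread is logarithmic. The exponent
$1/4$ comes from the Minimum $k$-Union problem~\cite{CDM17}. The exponent $1/5$
is specific to rankings. With positive prices, a cheap bribery can move only a
few candidates by more than $L$ positions. Handling those crudely loses a
factor $\delta/L$, the others form an instance with ratio about $L^{1/4}$, and
the two losses balance at $L=\delta^{4/5}$. Our lower bound shows that, under
the conjecture, this balance cannot be improved.

\section{Preliminaries}

\subsection{Bucklin and Fallback Elections}

An election has $m$ candidates and $n$ voters with nonnegative integer weights.
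All weights are one unless we say otherwise. In \emph{fallback voting}, each
voter approves of some candidates and ranks these. Let $\score^\ell(x)$ be the
total weight of the voters who rank $x$ among their first $\ell$ positions, and
let $\maj$ be the least integer exceeding half of the total weight. At the
first level $\ell$ where some score reaches $\maj$, the candidates with the
highest $\score^\ell$ win. If there is no such level, the candidates with the
greatest approving weight win. In \emph{Bucklin voting}, every voter approves
of all candidates. Like~\cite{FRRS13}, we use these unsimplified rules and the
unique-winner model.

\subsection{Basics from Complexity Theory}

Besides $\mathrm{P}\ne\mathrm{NP}$, our lower bounds use two assumptions. The
first is due to Manurangsi~\cite[Hypothesis~3 and Lemma~4]{Man26}.

\begin{hypothesis}[Almost-Exponential Time]\label{h:aeth}
For no $\eps>0$ can \textsc{3SAT} on formulas with $N$ clauses be decided in
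time $O(2^{N^{1-\eps}})$.
\end{hypothesis}

The second is the case $\alpha=1$, $\beta=1-\eps$, $k=\lfloor\sqrt N\rfloor$
of~\cite[Conjecture~1.5]{CDM17}. Dhawan et al.~\cite{DMW23} support it by a
lower bound against low-degree tests.

\begin{hypothesis}[Hypergraph Dense versus Random]\label{h:dvr}
Fix $r\ge3$ and $0<\eps<1$, and let $\kappa=\lfloor\sqrt N\rfloor$. No
polynomial-time algorithm does both of the following for $r$-uniform
hypergraphs on $N$ vertices.
\begin{enumerate}
\item It accepts whenever some $\kappa$ vertices contain at least
$\kappa^{2-\eps}/r$ edges.
\item It rejects with probability $1-o(1)$ when each edge is present
independently with probability $N^{2-r}$.
\end{enumerate}
\end{hypothesis}

\section{Swap Bribery in Bucklin and Fallback Voting}

\subsection{Definitions and Overview of Results}

Each voter has a nonnegative integer price $\pi(x,y)$ for changing $x>y$ into
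$y>x$, where $x$ and $y$ are adjacent approved candidates.

\begin{center}\small
\begin{tabularx}{.92\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Constructive Unweighted Swap Bribery} (CUSB)}\\
\midrule
\textbf{Given:}& An election, the voters' prices, and a designated candidate $p$.\\
\textbf{Task:}& Find a cheapest sequence of swaps after which $p$ is the unique
winner, or report that there is none.\\
\bottomrule
\end{tabularx}
\end{center}

In the destructive variant DUSB, the goal is that $p$ is not the unique winner.
CWSB and DWSB are the weighted variants. The \emph{spread} $\delta$ is the
largest price divided by the smallest price $\pi_0$, with $\delta=\infty$ if
$\pi_0=0$. Since swaps do not change who is approved, it suffices to prove
lower bounds for Bucklin voting and upper bounds for fallback voting.
Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
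\caption{Results for both voting systems and every small $\eps>0$.
Running times omit polynomial factors.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
problem & result & assumption & reference\\
\midrule
DUSB & exact in time $2^{O(\delta)}$ & none & Thm.~\ref{t:exact}\\
 & not in time $2^{O(\delta^{1-\eps})}$ & Hyp.~\ref{h:aeth} & Thm.~\ref{t:exactlow}\\
DUSB, two-voter CUSB & ratio $O(\min\{\delta^{1/5+\eps},m^{1/4+\eps}\})$ & none & Thm.~\ref{t:approx}\\
 & no ratio $O(\delta^{1/5-\eps}+m^{1/4-\eps})$ & Hyp.~\ref{h:dvr} & Thm.~\ref{t:low}\\
three-voter CUSB, CWSB, DWSB & no ratio $O(\delta^{1-\eps})$ & $\mathrm{P}\ne\mathrm{NP}$ & Thm.~\ref{t:rest}\\
\bottomrule
\end{tabular}
\end{table}

The cheapest way to turn one ranking into another swaps each reversed pair once
and no other pair~\cite{EFS09}. Hence bringing a set $S$ of approved candidates
to the top of a ballot costs
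\[
\cost(S)=\sum_{x\notin S,\ y\in S,\ x>y}\pi(x,y).
\]
We call the pairs in this sum \emph{inverted}.

\subsection{Lower Bounds for Two Voters}

A \emph{gadget} is a ranked list $U$ of $u$ candidates followed by a candidate
$c$, with a price $\pi(x,y)\in[1,P]$ for each pair $x>y$. Moving a set
$Y\subseteq U$ behind $c$ costs
\[
g(Y)=\sum_{x\in Y}\pi(x,c)+\sum_{x\in Y,\ y\in U\setminus Y,\ x>y}\pi(x,y).
\]
Let $g_j$ be the minimum over $|Y|=j$. Removing the first member of $Y$ does
not increase $g$, and adding the last nonmember increases it by at most $P$.
Thus
\begin{equation}\label{e:g}
g_0=0,\qquad g_j\le g_{j+1}\le g_j+P.
\end{equation}
We embed a gadget into an election in the manner of~\cite[Section~5.2]{FRRS13}.
Unwanted swaps can no longer be priced above the budget, because that would
increase the spread.

\begin{lemma}\label{l:embed}
Given a gadget and $1\le K<u$, one can construct in polynomial time a two-voter
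Bucklin election with $m=2u+2$ and $\delta\le2P$ in which dethroning the unique
winner $p$ costs exactly $g_K$, and making $c$ the unique winner costs between
$g_K$ and $g_{K+1}$.
\end{lemma}

\begin{proof}
Take lists $F_1$ and $F_2$ of $u-K$ and $K$ padding candidates, and the votes
\[
v_1:\ p>U>c>F_1>F_2,\qquad v_2:\ c>F_1>p>F_2>U.
\]
The swaps of the gadget keep their prices in $v_1$. All other swaps are
\emph{expensive} and cost $2P$. Candidate $p$ wins alone on level $\ell=u-K+2$.
Moving $K$ members of $U$ behind $c$ in $v_1$ makes $c$ tie with $p$, and moving
$K+1$ makes $c$ win alone. This proves the upper bounds.

For both lower bounds, consider a cheapest bribery after which $p$ is not the
unique winner. Let it use $s$ expensive swaps. It costs at most $g_K\le KP$, so
$2s\le K$. Candidate $p$ ends among the first $\ell+s$ positions of both votes,
and hence so does some other winner. The padding candidates in $v_1$ and the
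members of $U$ in $v_2$ end on positions at least $\ell+K+1-s>\ell+s$. So that
other winner is $c$.

Let $Y$ be the part of $U$ that ends behind $c$ in $v_1$. Then
$|Y|\ge u-(\ell+s-1)=K-s-1$. If $s=0$, then $p$ is still first and $|Y|\ge K$.
In either case $|Y|\ge K-2s$. By~\eqref{e:g}, the bribery costs at least
$g_{K-2s}+2Ps\ge g_K$.
\end{proof}

\begin{theorem}\label{t:exactlow}
Under Hypothesis~\ref{h:aeth}, Bucklin-DUSB cannot be solved in time
$2^{O(\delta^{1-\eps})}$ times a polynomial for any $\eps>0$, even with two
voters.
\end{theorem}

\begin{proof}
Take a \textsc{Clique} instance with $N$ vertices and clique size $K<N$. Let $U$
list the vertices. Put $\pi(x,y)=2$ if $xy$ is an edge and $\pi(x,y)=1$
otherwise, and put $\pi(x,c)=2N-\sum_{y\in U,\,x>y}\pi(x,y)$. This is a gadget
with $P=2N$. If $Y$ induces $e(Y)$ edges, then
\[
g(Y)=2N|Y|-\tbinom{|Y|}{2}-e(Y).
\]
So there is a $K$-clique if and only if $g_K\le 2NK-2\binom K2$. The election of
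Lemma~\ref{l:embed} has $\delta\le4N$, and the standard reduction from
\textsc{3SAT} to \textsc{Clique} uses three vertices per clause.
\end{proof}

We now turn to our main lower bound. It starts from the hard instances for
Minimum $k$-Union proposed in~\cite{CDM17}.

\begin{theorem}\label{t:low}
Assume Hypothesis~\ref{h:dvr} and let $0<\eps<1/5$. No polynomial-time
algorithm approximates Bucklin-DUSB or Bucklin-CUSB within
$O(\delta^{1/5-\eps}+m^{1/4-\eps})$, even with two voters and positive,
polynomially bounded prices.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is rational. Let $r=\lceil4/\eps\rceil$, and consider
an $r$-uniform hypergraph on $N$ vertices, with $N$ large. Put
\[
t=\lfloor N^{1-\eps}\rfloor,\qquad K=2t,\qquad P=\lceil N^{5/2}\rceil.
\]
We accept if there are more than $N^2$ edges, which has probability $o(1)$ in
the random case. We reject if there are fewer than $K$, which is impossible in
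the dense case because $\kappa^{2-\eps}/r\ge K$.

Otherwise, let $U$ list the edges followed by the vertices, so $K<u\le2N^2$.
Put $\pi(e,x)=P$ if vertex $x$ lies in edge $e$, and $\pi(x,c)=P$ for each
vertex $x$. All other prices of the gadget are $1$.

\emph{Dense case.} Let $Y$ consist of $\kappa$ vertices and $K$ edges contained
in them. Then
\[
g_{K+1}\le g(Y)\le\kappa P+(K+\kappa)u\le \kappa P+6N^3\le7\sqrt N\,P.
\]

\emph{Random case.} The probability that some $t$ vertices contain $t$ edges is
at most
\[
N^t\,(t^rN^{2-r})^t\le N^{(3-\eps r)t}=o(1).
\]
Suppose that $|Y|=K$ and $g(Y)\le tP$. Each vertex in $Y$ contributes $P$ to
$g(Y)$, and so does each edge in $Y$ that has a vertex outside $Y$. There are
thus at most $t$ members of these two kinds together. The remaining members, at
least $t$ in number, are edges contained in the at most $t$ vertices of $Y$.
Hence $g_K>tP$ with probability $1-o(1)$.

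The election of Lemma~\ref{l:embed} has $m=O(N^2)$ and $\delta=O(N^{5/2})$. An
algorithm as in the theorem has ratio $O(N^{1/2-2\eps})$ on it. It returns a
bribery of cost $O(N^{1-2\eps}P)<tP$ in the dense case, and with high
probability one of cost more than $tP$ in the random case. This contradicts
Hypothesis~\ref{h:dvr}.
\end{proof}

\subsection{Matching Upper Bounds}

A \emph{request} for a ballot consists of sets $I$ and $O$, each with at most
one candidate, and a number $j$. It asks for a set $S$ of $j$ approved
candidates with $I\subseteq S$ and $S\cap O=\emptyset$ that minimizes
$\cost(S)$. The approved candidates outside $I\cup O$ are \emph{free}.
Feasibility of a request is trivial to check.

\begin{lemma}\label{l:request}
An algorithm that solves requests within ratio $\alpha\ge1$ yields one for DUSB
with the same ratio and polynomial overhead.
\end{lemma}

\begin{proof}
If no candidate is approved by a majority, swaps have no effect. Otherwise, $p$
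is not the unique winner if and only if there are $c\ne p$ and $\ell$ with
\begin{equation}\label{e:lose}
\score^{\ell-1}(p)<\maj\quad\text{and}\quad
\score^\ell(c)\ge\max\{\maj,\score^\ell(p)\}.
\end{equation}
From left to right, take the winning level and a winner $c\ne p$. From right to
left, the winning level is at most $\ell$, and $p$ can neither win before
$\ell$ nor win alone on level $\ell$.

Try all $c$ and $\ell$. For each voter, solve the requests with
$I\subseteq\{c\}$, $O\subseteq\{p\}$, and $j\in\{\ell-1,\ell\}$, where $j$ is
capped at the length of the ballot. Consider this voter's ballot after an
optimal bribery. Take $j=\ell-1$ if $p$ is on position $\ell$, and $j=\ell$
otherwise. Put $c$ into $I$ if it is among the first $j$, and put $p$ into $O$
if it is not. The ballot satisfies this request, and any other ballot that
satisfies it serves~\eqref{e:lose} at least as well.

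It remains to choose one computed ballot per voter so that~\eqref{e:lose} holds
at least cost. Dynamic programming over the $(n+1)^3$ values of the three
scores does this.
\end{proof}

Let $T$ be a set of $h$ free candidates. Number the free candidates in ballot
order, and let $T^\circ$ consist of the first $h$. The \emph{$L$-window}
consists of those with numbers in $\{h-L+1,\dots,h+L\}$.

\begin{theorem}\label{t:exact}
For Bucklin and fallback voting with positive prices, DUSB can be solved in
time $2^{O(\delta)}$ times a polynomial. In particular, it is in P for
$\delta=O(\log(mn))$.
\end{theorem}

\begin{proof}
Let $I\cup T$ solve a request optimally, and suppose that $T\ne T^\circ$. Let
$x$ be the first free nonmember and $y$ the last member of $T$, with numbers
$i_x\le h<i_y$. Replace $y$ by $x$. This removes $i_y-i_x$ inverted pairs: the
pair $(x,y)$, and one for each free candidate between them. It creates at most
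two, namely $y$ with the member of $I$ and $x$ with the member of $O$. By
optimality, $i_y-i_x\le2\delta$. So $T$ agrees with $T^\circ$ outside the
$\lceil2\delta\rceil$-window. Try all subsets of this window and apply
Lemma~\ref{l:request}.
\end{proof}

For approximation we use a shorter window. A nonmember of $T$ before the
$L$-window is followed by more than $L$ members, and a member after it is
preceded by more than $L$ nonmembers. Each inverted pair is counted at most
twice in this way. Hence, if $W$ is the $L$-window and $T$ is the free part of
$S$, then
\begin{equation}\label{e:window}
\pi_0L\,|(T\triangle T^\circ)\setminus W|\le2\,\cost(S).
\end{equation}

A \emph{cut function} on a set $D$ is given by an acyclic digraph on $D$ with
prices on its arcs, and by numbers $\mathit{in}(x)$ and $\mathit{out}(x)$, all
nonnegative integers. Its value $f(Y)$ is the total price of the arcs leaving
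$Y$, plus $\sum_{x\in Y}\mathit{in}(x)+\sum_{x\notin Y}\mathit{out}(x)$. We prove
the following lemma in Section~\ref{s:cut}. Its ratio depends only on the
window and not on $D$.

\begin{lemma}\label{l:size}
Fix $\eps>0$. Let a cut function $f$, sets $W,Y^\circ\subseteq D$, and an
integer $\mu>0$ be given, and put
$f^+(Y)=f(Y)+\mu|(Y\triangle Y^\circ)\setminus W|$. In polynomial time one can
compute a number $\alpha=O(1+|W|^{1/4+\eps})$ and a family of sets such that,
for every $Y^*\subseteq D$, some $Y$ in the family satisfies
\[
f(Y)\le\alpha f^+(Y^*)\quad\text{and}\quad
\bigl||Y|-|Y^*|\bigr|\le2f^+(Y^*)/\mu.
\]
If $W=D$, this $Y$ also satisfies $|Y|=|Y^*|$.
\end{lemma}

\begin{theorem}\label{t:approx}
For every $\eps>0$, DUSB with any number of voters and CUSB with two voters can
be approximated within $O(\min\{\delta^{1/5+\eps},m^{1/4+\eps}\})$ in
deterministic polynomial time, for both Bucklin and fallback voting.
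\end{theorem}

\begin{proof}
We express each problem as the minimization of a cut function, plus a
nonnegative constant, over sets of a prescribed size. In each case, an error in
the size can be repaired for at most $\delta\pi_0$ per element.

\emph{Requests.} Let $D$ be the set of free candidates and $Y=T$. For $x>y$,
introduce an arc $y\to x$ of price $\pi(x,y)$. Pairs with one free candidate
are charged to $\mathit{in}$ and $\mathit{out}$. To repair the size, remove the
last member or add the first nonmember. Either step creates at most one
inverted pair. By Lemma~\ref{l:request}, this case covers DUSB.

\emph{Two voters.} Let the approved sets be $A_1$ and $A_2$, with
$|A_1|\le|A_2|$. If they are disjoint, swaps have no effect. Otherwise, $p$ wins
alone if and only if, on some level, the two top sets intersect exactly in
$\{p\}$. So assume that $p\in A_1\cap A_2$, and write the top sets as
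$T_i\cup\{p\}$ with $p\notin T_i$. We need $T_1\cap T_2=\emptyset$ and one of
the following two conditions, and we try both.

(a) $|T_1|=|T_2|$. All approved candidates other than $p$ are free. Let $D$
consist of disjoint copies $D_i$ of $A_i\setminus\{p\}$, and encode the pair by
$Y=T_1\cup(D_2\setminus T_2)$. The condition becomes $|Y|=|D_2|$. For $x>y$ in
the first vote, introduce $y\to x$ in $D_1$. For $x>y$ in the second vote,
introduce $x\to y$ in $D_2$. These arcs carry the voters' prices, and pairs with
$p$ are charged to $\mathit{in}$ and $\mathit{out}$. To enforce disjointness,
add an arc from each common candidate's first copy to its second copy, priced
above $3\alpha$ times the sum of all swap prices. No arc leads from $D_2$ to
$D_1$, so the digraph is acyclic. To repair the size, remove the last member of
the larger $T_i$. This creates at most one inverted pair, with $p$.

(b) $T_1=A_1\setminus\{p\}$ and $|T_2|\ge|T_1|$. Guess $|T_2|$. Let
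$D=A_2\setminus A_1$ be the free candidates of the second vote, put $Y=T_2$, and
define $f$ as for requests. A repair is needed only if $T_2$ comes out smaller
than $T_1$. In that case shrink $T_1$ as in~(a).

Let $Y^*$ encode an optimal solution, of cost $B$. We repair every set given by
Lemma~\ref{l:size} that respects disjointness and return the cheapest result.
With $W=D$, no repair is needed and the ratio is $O(m^{1/4+\eps})$.

If $\delta<\infty$, put $L=\lceil\delta^{4/5}\rceil$ and $\mu=\pi_0L$. In
case~(a), guess the common size of the optimal $T_i$. Let $Y^\circ$ encode the
one or two sets $T^\circ$, and let $W$ be the union of their $L$-windows. Then
$|W|\le4L$, and $f^+(Y^*)\le3B$ by~\eqref{e:window}. Lemma~\ref{l:size} gives a
set of value at most $3\alpha B$, which therefore respects disjointness. Its
size is wrong by at most $6B/\mu$. After the repair, the cost is at most
\[
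(1+3\alpha+6\delta/L)B=O(\delta^{1/5+\eps})B.\qedhere
\]
\end{proof}

\subsection{Results for Three Voters and for Weighted Voters}

Theorem~\ref{t:approx} does not extend to the remaining problems. The first
construction below is in the style of the possible winner reductions
of~\cite{BHN09}, adapted to the unsimplified rule.

\begin{theorem}\label{t:rest}
Unless $\mathrm{P}=\mathrm{NP}$, Bucklin-CUSB with three voters (hence also
Bucklin-CWSB) and Bucklin-DWSB with three candidates have no polynomial-time
$O(\delta^{1-\eps})$-approximation for any $\eps>0$. If zero prices are
allowed, they have no finite ratio.
\end{theorem}

\begin{proof}
We show that, with prices in $\{0,1\}$, it is NP-hard to decide whether cost
zero suffices. This proves the second claim. For the first, put $Q=nm^2$ and
replace the prices $0$ and $1$ by $1$ and $\delta=Q^{\lceil2/\eps\rceil}$. The
optimum is then either at most $Q$ or at least $\delta$.

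For CUSB, take a \textsc{Clique} instance $((V,E),K)$ with $2\le K\le|V|$ and
$|E|\ge\binom K2$. Put $s=K+\binom K2$ and $\ell=|V|+s+1$. With disjoint padding
lists of sizes $|F_1|=|V|$, $|F_2|=s+K+1$, and $|F_3|=\ell-1$, the votes are
\[
p>F_1>V>E>\cdots,\qquad F_2>V>\cdots,\qquad F_3>p>\cdots.
\]
In the first vote, swaps within $V\cup E$ are free of charge, except those of a
vertex and an incident edge. In the second vote, swaps within $V$ are free of
charge. All other swaps cost $1$.

At cost zero, the first $\ell$ positions of the second vote contain an
arbitrary set of $|V|-K$ vertices. Those of the first vote contain an arbitrary
set of $s$ vertices and edges that includes the endpoints of its edges.
Candidate $p$ reaches the majority on level $\ell$, and wins alone if and only
if these two sets are disjoint. Disjoint sets can be chosen if and only if at
most $K$ vertices contain $\binom K2$ edges, that is, if there is a $K$-clique.

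For DWSB, take a \textsc{Partition} instance $a_1,\dots,a_k$ with sum $2K>0$.
Create voters $p>c>d$ of weights $a_1,\dots,a_k$, for whom exactly the swaps
involving $d$ are free of charge. Add the votes $p>c>d$, $c>d>p$, and $d>p>c$,
with weights $5K$, $3K$, and $2K$ and with all prices $1$. Then $\maj=6K+1$.

After a bribery of cost zero, let $s$ and $t$ be the weights of the first $k$
voters who vote $p>c>d$ and $p>d>c$, respectively. The others vote $d>p>c$. If
$s+t>K$, then $p$ wins alone on level~$1$. Otherwise nobody wins on level~$1$,
and the level~$2$ scores of $p$, $c$, and $d$ are $9K$, $8K+s$, and $7K-s$. So
$p$ fails to win alone if and only if $s=K$ and $t=0$.
\end{proof}

\section{Cuts in Acyclic Networks}\label{s:cut}

\subsection{Definitions and Overview of Results}

A \emph{network} is an acyclic digraph on $U\cup\{o\}$ with arc set $E$ and
positive rational capacities $\capa(e)$, in which no arc leaves $o$. For
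$Y\subseteq U$, let $\capa(Y)$ be the total capacity of the arcs leaving $Y$.
Fix $W\subseteq U$, and choose a positive $\eps'<\eps$ with $1/\eps'$ an
integer. For a positive integer $\nu$ with $\nu^4\ge|W|$, put
\[
N=\nu^4,\qquad\Lambda=27\lceil N^{\eps'}\rceil,\qquad\rho=\Lambda\nu.
\]

\begin{lemma}\label{l:main}
Given an integer $k\ge1$, suppose that some unknown $R\subseteq U$ has
$|R\cap W|\ge k$ and $\capa(R)\le k/\rho$. Then one can find in polynomial time
a set $Z\subseteq U$ with $\capa(Z)<\min\{|Z|,k\}$.
\end{lemma}

The proof follows the log-density method of Bhaskara et al.~\cite{BCC10}, as
applied to set systems by Chlamt\'a\v{c} et al.~\cite{CDM17}. The greedy
accumulation below and the alternation of shrinking and growing steps come
from these papers. Their growing step uses the elements of the set system,
which a network does not have. We use partitions instead, in the spirit of the
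reduction of gammoids to partition matroids by B\'erczi et al.~\cite{BSY21}.
We first show how Lemma~\ref{l:main} is used.

\begin{proof}[Proof of Lemma~\ref{l:size}]
Compute a minimizer $Y_0$ of the cut function $f^+$ by a minimum cut. Guess
$K=|Y^*\cap W|-|Y_0\cap W|$. If $K=0$, output $Y_0$. If $K<0$, complement all
sets other than $W$, reverse the arcs, and exchange $\mathit{in}$ with
$\mathit{out}$. So assume that $K>0$.

Form the network on $U=D\setminus Y_0$ with the given arcs and with arcs
$x\to o$ of capacity $\mathit{in}(x)$, omitting arcs of capacity zero. The set
$Y^*\setminus Y_0$ has at least $K$ vertices in $W$ and capacity at most
$f(Y^*)$. Let $\nu=\lceil|W|^{1/4}\rceil$. If $f(Y^*)>0$, guess a power of two
$B$ with $f(Y^*)\le B\le2f(Y^*)$. If $f(Y^*)=0$, the right guess is
$B=1/(\rho K)$.

Start with $Y_1=\emptyset$. While $k=K-|Y_1|$ is positive, consider the network
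with $Y_1$ deleted and all capacities multiplied by $k/(\rho B)$.
Lemma~\ref{l:main} applies to it with $R=Y^*\setminus(Y_0\cup Y_1)$ and with the
part of $W$ that remains. Add the resulting $Z$ to $Y_1$. In the original
units, $\capa(Y_1)$ grows by less than $\rho B\min\{|Z|,k\}/k$. In the end,
\[
\capa(Y_1)<\rho B\,(1+\tfrac12+\dots+\tfrac1K).
\]
If $f(Y^*)=0$, this integer is less than one and hence zero. In either case
$\capa(Y_1)\le2\rho(1+\ln|W|)f(Y^*)$. Removing the topologically first vertex of
$Y_1$ does not increase its capacity, so we can make $|Y_1|=K$.

Output $Y=Y_0\cup Y_1$. Then $f(Y)\le f(Y_0)+\capa(Y_1)$ and
$f(Y_0)\le f^+(Y^*)$, which gives the bound on $f(Y)$. Moreover,
$|Y|-|Y^*|=|Y_0\setminus W|-|Y^*\setminus W|$. This is zero if $W=D$, and its
absolute value is at most $(f^+(Y_0)+f^+(Y^*))/\mu\le2f^+(Y^*)/\mu$.
\end{proof}

\subsection{Filtering and Partitioning}

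We now prove Lemma~\ref{l:main}. Put $\beta=k/\rho$. A \emph{load} is a vector
$z\in[0,1]^U$. For any vector, $z(X)$ denotes the sum of its entries over $X$,
and its \emph{size} $|z|$ is the sum of all entries. To \emph{route} a load of
size at most $k$ is to find a flow, within the capacities, that sends $z(x)$
from each $x$ to $o$. If there is none, a minimum cut yields a set $Z$ with
$\capa(Z)<z(Z)\le\min\{|Z|,k\}$, and we are done.

We describe a polynomial-time procedure that routes certain loads.
\emph{We assume from now on that all of these routings succeed, and derive a
contradiction.} Whenever the analysis selects a member of a computed family,
the procedure tries all members.

To \emph{test} a load $z$ is to route it after scaling it down to size $k$ if
necessary. At most $\beta$ units of flow can leave $R$, so every tested load
satisfies
\begin{equation}\label{e:test}
z(R)\le\max\{\beta,\ |z|/\rho\}.
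\end{equation}
We first route a unit from each single vertex. This shows that
$\beta\ge\capa(R)\ge1$.

\begin{lemma}\label{l:filter}
Let $(z_a)_{a\in A}$ be loads of size at most $k$ whose sum is a load of size at
most $s$, where $s\ge k$. One can compute $|E|$ vectors $w\in[0,1]^A$, each of
size at most $3s/k$, such that for every $A^*\subseteq A$ one of them has
$w(A^*)\ge\sum_{a\in A^*}z_a(R)/\beta$.
\end{lemma}

\begin{proof}
Pack the loads greedily into at most $2s/k+1\le3s/k$ groups of total size at
most $k$. Route the sum of each group, and decompose its flow into flows
$\varphi_a$ that route the individual $z_a$. For each arc $e$, put
$w_e(a)=\varphi_a(e)/\capa(e)$. Each group contributes at most one to $|w_e|$.
Summing over the arcs leaving $R$, we get
$\sum_e\capa(e)w_e(A^*)\ge\sum_{a\in A^*}z_a(R)$, while
$\sum_e\capa(e)\le\beta$.
\end{proof}

In particular, we may split a load $z$ of size at most $s$ into its single
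entries. One of the resulting vectors is then a load $w$ with
\begin{equation}\label{e:single}
|w|\le3s/k\quad\text{and}\quad w(R)\ge z(R)/\beta.
\end{equation}

\begin{lemma}\label{l:part}
Given a load $\lambda$ of size at most $k$, one can compute polynomially many
partitions of $U$, each into at most $k+1$ classes $a$ with $\lambda(a)<3$, such
that in one of them $R$ meets at most $14\beta$ classes.
\end{lemma}

\begin{proof}
We first build one partition for given arc lengths $\len(e)>0$. Let $\Gamma_x$
be the sum of $\len(e)\capa(e)$ over the arcs out of $x$, and let
$\Gamma=\sum_x\Gamma_x$. Let $d(x)$ be the distance from $x$ to $o$, and let
$\gamma(x)$ be the least value of $\sum_e\len(e)\varphi(e)$ over unit flows
$\varphi$ from $x$ to $o$ within the capacities. Choose an arc $e=(x,y)$ with
probability $\varphi(e)$, for an optimal $\varphi$. The expectations of
$\len(e)$ and $d(y)$ are at most $\Gamma_x$ and $\gamma(x)$. By Markov's
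inequality, some arc $(x,y)$ has
\[
\len(x,y)\le2\Gamma_x\quad\text{and}\quad d(y)\le2\gamma(x).
\]
Make it the \emph{parent arc} of $x$.

Process the vertices in topological order. Each vertex $y$ receives from each
child a \emph{parcel}, which is a set of vertices that contains the child and
has $\lambda$-weight less than $2$. It collects these parcels one at a time, and
closes a class whenever the collected weight reaches $1$. Such a class has
weight less than $3$. What is left, together with $y$, is the parcel that $y$
passes on. What is left at $o$, if anything, forms one more class.

At most $k$ classes are closed. Each class \emph{owns} the parent arcs of its
members, and a class closed at $y$ also owns a shortest path from $y$ to $o$.
Every vertex reaches $o$ along arcs owned by its class. So every class that
meets $R$ owns an arc leaving $R$.

For a class closed at $y$, pick a member $x$ that is a child of $y$. Its path
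has length at most $2\gamma(x)$. The picked vertices are distinct and number at
most $k$, and we route a unit from all of them simultaneously. This shows that
their values $\gamma(x)$ sum to at most $\Gamma$. Hence the numbers
$\eta(e)\le k+1$ of classes owning the arcs $e$ satisfy
\begin{equation}\label{e:four}
\sum_e\len(e)\eta(e)\le4\sum_e\len(e)\capa(e).
\end{equation}

We now use multiplicative weights (see~\cite{AHK12}). Put
$\hat c(e)=\capa(e)+1/|E|$ and $H=(k+1)|E|$, and start with $\omega(e)=1$ for
all $e$. In each of $T=H\lceil\log_2(2|E|)\rceil$ rounds, build a partition for
$\len=\omega/\hat c$. Then multiply $\omega(e)$ by $1+\xi(e)$, where
$\xi(e)=\eta(e)/(H\hat c(e))\in[0,1]$. By~\eqref{e:four}, the sum of the
weights grows by a factor of at most $1+4/H$ per round. Since $1+\xi\ge2^\xi$,
the values $\xi(e)$ of any one arc sum to at most
$\log_2|E|+4T/(H\ln2)\le7T/H$. So the average of $\eta(e)$ is at most
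$7\hat c(e)$. On average, $R$ meets at most $7(\beta+1)\le14\beta$ classes.
\end{proof}

\subsection{Finding a Small Cut}

\begin{proof}[Proof of Lemma~\ref{l:main}]
Put $q=\nu^2/k$ and $G=N/k=q^2k$. Note that
\begin{equation}\label{e:id}
\rho/\beta=\rho^2/k=\Lambda^2q\quad\text{and}\quad\beta=\nu/(\Lambda q).
\end{equation}
Apply Lemma~\ref{l:part} to $\lambda=\mathbf1_W/G$ and restrict the classes to
$W$. We obtain a partition $A$ of $W$ into at most $k+1$ classes, each with
fewer than $3G$ vertices, of which at most $14\beta$ meet $R$. In each of three
cases we construct a load that violates~\eqref{e:test}.

\medskip\noindent\emph{Case 1: $1/\Lambda\le q\le\Lambda$.}
Applying~\eqref{e:single} to $\mathbf1_W$ gives $w(R)\ge\rho$ and $|w|\le3q^2k$.
By~\eqref{e:id}, both $\beta=\rho/(\Lambda^2q)$ and
$|w|/\rho\le3q\rho/\Lambda^2$ are less than $\rho$.

\medskip\noindent\emph{Case 2: $q<1/\Lambda$.}
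Every class has at most $k$ vertices. Let $A^*$ be the set of classes with at
least $\rho/28$ vertices of $R$, and let $R^*$ be the part of $R$ in these
classes. The other classes contain at most $14\beta\rho/28=k/2$ vertices of $R$,
so $|R^*|\ge k/2$.

Let $i\ge0$ be least with $q^{i+1}\le1/\nu$, so that $q^i\ge1/\nu$. For
$j=0,\dots,i$ we construct $w_j\in[0,1]^A$ such that the load
$z_j=\sum_aw_j(a)\mathbf1_a$ satisfies
\[
|z_j|\le q^{2j}N\quad\text{and}\quad z_j(R^*)\ge q^jk/2.
\]
Start with $w_0=\mathbf1_A$. For $j<i$ we have $q^{2j}N>\nu^2/q^2\ge k$. So
Lemma~\ref{l:filter} applies to the loads $w_j(a)\mathbf1_a$ and yields $w$ with
$|w|\le3q^{2j}N/k$ and $w(A^*)\ge q^jk/(2\beta)$. Put $w_{j+1}=w/9$. Then
$|z_{j+1}|\le3q^2k|w|/9\le q^{2j+2}N$, and
\[
z_{j+1}(R^*)\ge\frac{\rho}{28}\cdot\frac{q^jk}{18\beta}
=\frac{\Lambda^2}{252}\cdot\frac{q^{j+1}k}{2}\ge\frac{q^{j+1}k}{2}.
\]
Finally, $z_i(R)\ge q^ik/2$, whereas $\beta=k/(\Lambda\nu)\le q^ik/\Lambda$ and
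$|z_i|/\rho\le q^ik\cdot q^{i+1}\nu/\Lambda\le q^ik/\Lambda$.

\medskip\noindent\emph{Case 3: $q>\Lambda$.}
Here we need a second, fractional partition whose parts have small
intersections with the classes of $A$.

Split each class into as few \emph{blocks} of at most $k$ vertices as possible.
There are at most $4q^2$ blocks per class, and at most $G+k+1\le2G$ in total.
Route each block, with a unit from each of its vertices, and decompose the
flows into weighted paths.

Put $M=\nu^2=qk$, and process $U$ in topological order. At a vertex $u$, let
$t_j$ be the weight of the paths of block $j$ that start at or reach $u$ and
have not been stopped. Let $\tau$ be the $M$th largest $t_j$, or zero if there
are fewer than $M$ blocks. Stop paths of total weight $\min\{t_j,\tau\}$ from
each block $j$, splitting at most one path per block. Let $\sigma_u(x)$ be the
weight stopped at $u$ that started at $x$. Then:
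\begin{enumerate}
\item[(i)] each block accounts for at most a $1/M$ fraction of $|\sigma_u|$;
\item[(ii)] unstopped paths of fewer than $M$ blocks continue from $u$.
\end{enumerate}

For an arc $e$, let $y_e(x)$ be the weight of the paths from $x$ that traverse
$e$ while unstopped, divided by $\capa(e)$. By~(ii), $y_e$ is a load of size
less than $M$. We test it, and obtain $y_e(R)\le M/\rho=\rho/\Lambda^2$. So the
paths that start in $R$ and leave it unstopped have weight at most
$\beta\rho/\Lambda^2\le k/2$. Also, every path through a vertex of $R$ leaves
$R$ if followed to its end, and at most $\beta$ units per block can do so.
Hence
\begin{equation}\label{e:stop}
\sum_{u\in R}\sigma_u(R)\ge k/2\quad\text{and}\quad
\sum_{u\in R}|\sigma_u|\le2G\beta.
\end{equation}

Call $u$ \emph{light} if $|\sigma_u|\le G$. Apply Lemma~\ref{l:part} with
$\lambda(u)=|\sigma_u|/G$ for light $u$ and $\lambda(u)=0$ otherwise. For each
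class of the resulting partition, form the sum of $\sigma_u$ over its light
vertices. For each vertex $u$ that is not light, divide $\sigma_u$ into
$\lfloor|\sigma_u|/G\rfloor$ equal loads. Index all of these loads by a set $B$.
Each has size less than $3G$ and inherits~(i), and their sum is at most
$\mathbf1_W$. By~\eqref{e:stop}, at most $14\beta+2\beta$ of them stem from
vertices of $R$.

For $a\in A$ and $b\in B$, let $z_{ab}$ be the restriction of load $b$ to class
$a$. Then
\begin{equation}\label{e:matrix}
|z_{ab}|\le4q^2\cdot\frac{3G}{M}=12q^3,\qquad
\sum_{a}|z_{ab}|\le3G,\qquad\sum_b|z_{ab}|\le3G.
\end{equation}
Consider the bipartite graph with edge weights $z_{ab}(R)$ on the classes that
meet $R$ and the loads that stem from $R$. It has at most $30\beta$ nodes, and
by~\eqref{e:stop} its total weight is at least $k/2$. Repeatedly deleting nodes
of weighted degree less than $\rho/60$ loses weight less than $k/2$. So there
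remain nonempty sets $A^*\subseteq A$ and $B^*\subseteq B$ that induce minimum
weighted degree at least $\rho/60$.

Since $\beta\ge1$, we have $q<\nu$. Let $i\ge1$ be largest with $q^i<\nu$. We
construct vectors $w_0,\dots,w_{i-1}$, alternately in $[0,1]^A$ and $[0,1]^B$,
such that $|w_j|\le q^{2j}$ and $w_j$ has weight at least $q^j$ on $A^*$ or
$B^*$, respectively. Let $w_0$ be the indicator of a guessed member of $A^*$.
Given $w_j\in[0,1]^A$ (the other case is symmetric), put
\[
z_b=\frac1{12}\sum_aw_j(a)z_{ab}\qquad(b\in B).
\]
By~\eqref{e:matrix}, each $z_b$ has size at most $q^{2j+3}$, and their sum is a
load of size at most $s=q^{2j+2}k/4$, where $s\ge k$. Furthermore,
\[
\frac1\beta\sum_{b\in B^*}z_b(R)\ge\frac{q^j\rho}{720\beta}
=\frac{\Lambda^2}{720}\,q^{j+1}\ge q^{j+1}.
\]
For $j\le i-2$ we have $q^{2j+3}\le q^{2i-1}<\nu^2/q=k$, so
Lemma~\ref{l:filter} yields $w_{j+1}$. For $j=i-1$, apply~\eqref{e:single} to
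$\sum_bz_b$ instead. This gives a load $w$ with $|w|\le q^{2i}$ and
$w(R)\ge q^i$. But $\beta=\nu/(\Lambda q)\le q^i/\Lambda$ and
$|w|/\rho\le q^i/\Lambda$.

\medskip
In each case, testing the final load contradicts~\eqref{e:test}. So some
routing fails and yields $Z$. In Cases~2 and~3 we have $\Lambda^i\le\nu$, and
thus $i\le1/(4\eps')$. The procedure therefore makes $O(1/\eps')$ selections,
each from polynomially many options, and all numbers are rationals of
polynomial length.
\end{proof}

\end{document}
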